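# The backbone of strong ties in Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hebbian network each node carries a random binary string, and two nodes are coupled by the number of attributes they share. We ask how far apart two nodes can be when only the strongest ties are used, that is, along the maximum spanning tree. For $V$ nodes and strings of length $\alpha V$, we prove that this tree has diameter $V^{\nu+o(1)}$, where $\nu$ is an explicit function of the bias $a$ of the strings and does not depend on $\alpha$. The exponent decreases continuously from $1/3$ to $0$, has a second-order singularity at $a=-5/13$, and equals $9/\sqrt5-4$ for unbiased strings. The same proof shows that the Euclidean minimum spanning tree of $V$ Gaussian points in dimension $\alpha V$ has diameter $V^{5/\sqrt3-2\sqrt2+o(1)}$.

---

A weighted network has two geometries: that of all its links, and that of its strong links. The second is recorded by the maximum spanning tree, or *backbone*, which carries the optimal paths in the limit of strong disorder [1]. Agliari and Barra [2] introduced Hebbian networks as small worlds held together by weak ties, and percolation by link strength on these networks was explored in [3,4]. The size of their backbone seems not to have been considered.

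For independent, identically distributed weights the backbone has diameter of order $V^{1/3}$ and a scaling limit [5,6]. The exponent $1/3$ persists for rank-one inhomogeneous weights under moment conditions [7], and becomes $(\tau-3)/(\tau-1)$ when a degree exponent $\tau\in(3,4)$ is put in by hand [8]. Critical percolation on $L^3$ graphons has the Erdős–Rényi scaling [9], and correlated weights have been studied numerically [10,11]. Hebbian couplings fall outside these theorems. They are dependent, and their percolation kernel is not of rank one and changes shape with the threshold. Although the couplings have light tails, they generate a whole interval of exponents.

In the first part of this work we state the result and compute the exponent from a critical eigenvector. In the second part we control the clusters of strong ties, first for conditionally independent couplings and then for the true ones.

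***Modelization.*** Each of $V$ nodes carries a string $\xi_i\in\{0,1\}^L$ whose entries independently equal $1$ with probability $q=(1+a)/2$. The couplings are
$$J_{ij}=\sum_{\mu=1}^L\xi_i^\mu\xi_j^\mu .$$
As in [2], $L=\lfloor\alpha V\rfloor$ and $a=-1+\gamma V^{-\theta}$, with $\alpha,\gamma>0$ fixed. We take $0\le\theta<1/2$, with $\gamma<2$ if $\theta=0$. This is the fully connected regime, where all the disorder lies in the couplings. Equal couplings are ordered at random, $\mathcal B$ is the resulting backbone, and its diameter is counted in links. Two couplings with a common node have correlation $q/(1+q)$, whose limit we call $r$.

We treat two companion models at the same time.

- In the *Euclidean model*, the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^L$ and $J_{ij}=-|\xi_i-\xi_j|^2$. Here $r=1/4$.
- In the *additive model* of [11], $J_{ij}=\sqrt r(Z_i+Z_j)+\sqrt{1-2r}\,Z_{ij}$, with independent standard Gaussians and any $r\in[0,1/2)$.

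***The backbone exponent.***

**Theorem.** *Let $s=\sqrt{(1+2r)/(1-2r)}$. In each of the three models, $\log\operatorname{diam}\mathcal B/\log V$ converges in probability to*
$$\nu=\begin{cases}\dfrac{3-s}{3s(3s-1)},&1\le s\le 5/3,\\[3mm] \dfrac{\big(s-\sqrt{s^2-1}\,\big)^2}{s},&s\ge5/3.\end{cases}$$

For Hebbian strings with $\theta=0$ we have $s^2=(5+3a)/(1-a)$. The regimes are as follows.

- $0<\theta<1/2$ $\Rightarrow$ $\nu=1/3$, as for independent weights.
- $\theta=0$, $a<-5/13$ $\Rightarrow$ $1/15<\nu<1/3$. The diameter is set by a polynomially large family of hubs.
- $\theta=0$, $a\ge-5/13$ $\Rightarrow$ $0<\nu\le1/15$. The diameter is set by the most extreme hubs. For $a=0$, $\nu=9/\sqrt5-4\simeq0.025$.
- Euclidean model $\Rightarrow$ $\nu=5/\sqrt3-2\sqrt2\simeq0.058$. This gives a global measure of the hubness of high-dimensional data [12].

At $s=5/3$ the exponent and its first derivative are continuous, while the second derivative jumps. The rest of the paper proves the theorem.

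***Hidden variables.*** We write $X\lesssim Y$ for $X\le V^{o(1)}Y$, entrywise and uniformly in nodes and thresholds, and $X\approx Y$ for the two-sided bound. To prove such a bound it suffices to obtain a factor $V^\epsilon$ for every fixed $\epsilon>0$, and we may argue along subsequences. The letter $c$ denotes positive constants. For a vector $g$ we put $g[C]=\sum_{j\in C}g_j$.

The hidden variable of node $i$ is, respectively, the number $\rho_i$ of ones in $\xi_i$, the quantity $-|\xi_i|^2$, or $Z_i$. Standardize it and divide by $\sqrt{2\log V}$ to get the *type* $x_i$. With high probability $\max|x_i|\le1+o(1)$, and we clip the types to $[-1,1]$.

Rescale the couplings in the same way to get weights $w_{ij}$. In the Hebbian case we first add independent uniform variables on $[0,1]$ to break ties. Cut $[-1,1]$ into equal intervals of length of order $(\log V)^{-1/2}$. The nodes with type in one interval form a *class* $I$, of type $x_I$.

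We condition on the hidden variables throughout. With high probability they are such that the following hold.

**(P1)** $|I|\approx N(x_I)$ for every class, where $N(x)=V^{1-x^2}$.

**(P2)** For $|t|\le6$, the density of $w_{ij}$ at $t$ is $\approx V^{-(t-\sqrt r(x_i+x_j))^2/(1-2r)}$, and $P(w_{ij}>t)\approx V^{k_t(x_i,x_j)}$, where
$$k_t(x,y)=-\frac{(t-\sqrt r(x+y))_+^2}{1-2r}.$$

**(P3)** The weights on any forest are independent.

Property (P1) follows from Gaussian moderate deviations and Chebyshev's inequality. For (P2), the Hebbian $J_{ij}$ is hypergeometric, with mean $\rho_i\rho_j/L$ and variance $(1+o(1))Lq^2(1-q)^2\ge V^c$. Stirling's formula gives its Gaussian local limit up to $V^{o(1)}$ standard deviations, and Bernstein's inequality bounds the tails. The Euclidean coupling is an affine function of a cosine with density proportional to $(1-u^2)^{(L-3)/2}$. The additive case is immediate. For (P3), symmetry shows that the law of $w_{ij}$ given $\xi_i$ does not depend on $\xi_i$, so leaves can be removed one at a time.

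Let $Q$ be the law under which the weights are independent with these conditional marginals. For the additive model it is the true law. Let $G_t$ be the graph of links with $w_{ij}>t$. If two nodes are connected in $G_t$, the backbone path between them lies in $G_t$.

***The critical profile.*** Put $K_t(i,j)=-\log P(w_{ij}\le t)\ge P(w_{ij}>t)$. On the diagonal we use the same formula for a Gaussian with mean $2\sqrt r x_i$ and variance $(1-2r)/(2\log V)$. By (P2), for $t\in[-3,5]$,
$$K_t(i,j)\approx V^{k_t(x_i,x_j)},\qquad 0\le-\partial_t\log K_t(i,j)\lesssim1, \tag{1}$$
and the derivative is $\approx1$ when $t\ge2\sqrt r$.

We call $g$ *smooth* if it is a non-negative combination of rows of $K_t$. Its values at types $o(1)$ apart agree up to $\approx$. We therefore write $g_I$, or $g(x)$, for its value at a fixed representative of the class.

Let $\lambda_t$ be the norm of $K_t$ and $\phi>0$ its unit Perron vector. By (P1), $\lambda_t\approx V^{\max S_t}$, where
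$$S_t(x,y)=1-\tfrac12(x^2+y^2)+k_t(x,y)$$
is concave. Set
$$t_c=\sqrt{1+2r},\qquad x_c=\frac{2\sqrt r}{t_c}=\sqrt{1-s^{-2}},\qquad \bar x=x-x_c .$$
Expanding the square gives
$$S_{t_c}(x,y)=-\tfrac12(\bar x^2+\bar y^2)-\tfrac14(s^2-1)(\bar x+\bar y)^2 .$$
Hence $\lambda_{t_*}=1$ at some $t_*=t_c+o(1)$, and (1) gives
$$1-1/\lambda_t\approx t_*-t\qquad(-3\le t<t_*). \tag{2}$$

The critical eigenvector is described by the *profile*
$$f(x)=V^{-(s\bar x^2+1-x^2)/2},\qquad f_i=f(x_i).$$
Its exponent is concave and nondecreasing, with slope bounded below if $r>0$. The second-moment density $Nf^2=V^{-s\bar x^2}$ peaks at $x_c$. The third-moment density $Nf^3$ peaks on $[-1,1]$ at
$$x_3=\min\Big\{1,\frac{3sx_c}{3s-1}\Big\},\qquad N(x_3)f(x_3)^3=\kappa^3,\qquad \kappa:=V^{-\nu/2}.$$
This elementary maximization produces the formula for $\nu$, and $x_3=1$ exactly when $s\ge5/3$. As in the multiplicative coalescent [13], a third moment sets the critical scale. Since $N\ge1$ and $f$ is monotone,
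$$f\le\kappa,\qquad f(x_c)\le\kappa^3,\qquad N(x)f(x)\ge\kappa V^{s(\bar x_3^2-\bar x^2)}\quad\text{for }|\bar x|\le\bar x_3. \tag{3}$$

With $\omega=(s-1)/(s+1)$, the expression for $S_{t_c}$ gives the identity
$$V^{k_{t_c}(x,y)}N(y)f(y)=f(x)\,V^{-(s+1)^2(\bar y+\omega\bar x)^2/4}. \tag{4}$$
For $t=t_c+o(1)$ it follows that $Kf\lesssim f$, where we drop the index $t$. For any sequence of types $z_0,\dots,z_\ell$, Cauchy–Schwarz gives
$$\frac{(s+1)^2}4\sum_{k<\ell}(\bar z_{k+1}+\omega\bar z_k)^2\ge s\big(\bar z_\ell-(-\omega)^\ell\bar z_0\big)^2 .$$
Multiplying (4) along such sequences, we obtain for each fixed $\ell\ge1$
$$(K^\ell)_{ij}\lesssim V^{8s\omega^\ell}f_if_j. \tag{5}$$
For $y\in[x_c,1]$ we write $y_k=x_c+(-\omega)^k\bar y$. Equation (4) has no loss on the step from $y_{k-1}$ to $y_k$.

**Lemma 1.** *Let $t=t_c+o(1)$, $u\in[0,1]^V$ and $M_{ij}=\sqrt{u_i}K_{ij}\sqrt{u_j}$, with $\|M\|\ge1/2$. Let $b\ge0$ be a unit top eigenvector of $M$ and $\chi=K(\sqrt u\,b)/\|M\|$, so that $b=\sqrt u\,\chi$. Then $\chi\lesssim f$.*

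*Let $y\in[x_c,1]$. Suppose that, for every fixed $c>0$, we have $u[I]\gtrsim|I|$ whenever $|\bar x_I|\le\bar y-c$. Then $\chi(y)\approx f(y)$. In particular $\phi\lesssim f$, and $\phi\approx f$ on $[x_c,1]$.*

*Proof.* For even $\ell$ we have $b_i^2\le2^\ell(K^\ell)_{ii}$. So (5) gives $b\lesssim f$, and then $\chi\lesssim Kf\lesssim f$.

Some class $I_0$ has $\sum_{I_0}b_j^2\gtrsim1$. Its type must be $x_c+o(1)$, and
$$\sum_{j\in I_0}u_j\chi_j\gtrsim1/f(x_c)=N(x_c)f(x_c).$$
From $\|M\|\chi=K(u\chi)$ and (4) we get $\chi(y_\ell)\gtrsim V^{-O(\bar y_\ell^2)}f(y_\ell)$. If $\bar y\to0$, take $\ell=0$. Otherwise we may assume that $\bar y$ is bounded below, so the hypothesis covers $y_1,\dots,y_\ell$. Then (4) carries the lower bound on $\chi/f$ from each $y_k$ to $y_{k-1}$. Take $\ell$ arbitrarily large. ∎

***Clusters of strong ties.*** We now work under $Q$. Fix $t$ and a set $S$ of seeds. The *cluster* $C$ is the union of the components of $G_t$ that meet $S$. Put
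$$U=C^c,\qquad \psi=K1_C,\qquad n_I=|C\cap I|.$$
Let $K_U$ be the restriction of $K$ to $U$, and $\lambda_U$ its norm.

**Lemma 2.** *For every $T=V^{o(1)}$ there is $A=V^{o(1)}$ such that, with probability at least $1-e^{-T}$, the cluster is* good *in the following sense. For every class,*
$$|I|\min(1,\psi_I)\lesssim1+n_I,\qquad n_I\lesssim1+|S\cap I|+|I|\psi_I,\qquad \psi_I\lesssim1\ \text{ unless }I\subset C. \tag{6}$$
*Moreover, with $R_I=n_I^2/(A|I|)-A\sqrt{1+n_I}$, every smooth $g$ satisfies*
$$\sum_{j\in I\cap U}g_j\psi_j\le g[I\cap C]-g_IR_I, \tag{7}$$
$$\sum_{j\in I}g_j\psi_j\ge g[I\cap C]+g_IR_I\qquad\text{if }|S|=1. \tag{8}$$

*Proof.* We use Sellke's construction [14]. Give the nodes independent mean-one exponential thresholds $E_j$, and infect the seeds. Each infected node $i$ takes one turn of unit duration, during which it raises the exposure of every uninfected $j$ at rate $K_{ij}$. A node is infected when its exposure reaches $E_j$. By lack of memory, the final infected set has the law of $C$.

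A node $j\notin S$ lies in $C$ exactly when $E_j\le\psi_j$, and its final exposure is $\Lambda_j=\min(E_j,\psi_j)$. Exposure is the compensator of infection, so for all real $v_j$
$$\mathbb E\exp\sum_{j\notin S}\big[v_j1_C(j)-(e^{v_j}-1)\Lambda_j\big]\le1. \tag{9}$$

Let $F_I(z)$ count the $j\in I$ with $E_j\le z$. Apply Chernoff's bound at dyadic values of $z$. Outside an event of probability $e^{-T}/2$ we have $\max E_j\lesssim1$ and, for all $I$ and $z$,
$$|I|\min(1,z)\lesssim1+F_I(z),\qquad F_I(z)\lesssim1+|I|z. \tag{10}$$
This proves (6).

Next, (9) with $v=-\frac12 1_I$ gives $\Lambda[I\setminus S]\lesssim1+n_I$. Use (9) again with
$$v_j=\pm(1+n)^{-1/2}\,1_I(j)\,K_{ij}\big/\max_{j'\in I}K_{ij'},$$
and take a union bound over $i$, $I$ and $0\le n\le V$. Outside a further event of probability $e^{-T}/2$,
$$\Big|\sum_{j\in I\setminus S}g_j\big(1_C(j)-\Lambda_j\big)\Big|\lesssim g_I\sqrt{1+n_I}$$
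holds for every row $g$ of $K$, hence for every smooth $g$.

To get (7), note that $\Lambda=\psi$ on $U$ and $\Lambda=E$ on $C\setminus S$, while (10) implies
$$1+|S\cap I|+E[(C\setminus S)\cap I]\gtrsim n_I^2/|I|.$$
To get (8), put $z=\min(1,\min_I\psi_j)$. Then
$$1+\sum_{j\in I\setminus S}(\psi_j-\Lambda_j)\ge\tfrac z2\big(F_I(z/2)+1\big)\gtrsim|I|z^2,$$
and $n_I^2/|I|\lesssim1+|I|z^2$ by (6). ∎

We call $m=f[C]$ the *mass* of the cluster, and define
$$D(m)=\sum_jf_j^2\min(1,mf_j).$$
For $1/\kappa\le m\lesssim1/f(x_c)$, let $y(m)$ be the largest $y\in[x_c,x_3]$ with $mf(y)\le1$, or $x_c$ if there is none. On this interval $Nf^3$ increases and $Nf^2$ decreases, so
$$D(m)\approx mN(y)f(y)^3\gtrsim\kappa^2\qquad\text{at }y=y(m). \tag{11}$$
Let $I_c$ be the class of $x_c$.

**Lemma 3.** *Let $t=t_c+o(1)$, and let $C$ be good, with $S$ a single node or a subset of $I_c$. Then*
$$|I|f_I\psi_I+n_If_I\lesssim m|I|f_I^2+\kappa. \tag{12}$$
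*Consequently,*
$$\begin{aligned}&\sum_jf_j^2\psi_j\lesssim m\kappa^3+\kappa^2,&&\sum_{j\in C}f_j\psi_j\lesssim m^2\kappa^3+\kappa,\\ &\sum_If_I\sqrt{1+n_I}\lesssim\kappa\sqrt{1+m\kappa},&&\sum_{j\in C}f_j^2\lesssim D(m)+\kappa^2.\end{aligned} \tag{13}$$
*If $m\ge V^c/\kappa$, then $\phi[C]\approx m$. If in addition $|S|=1$, then*
$$D(m)\lesssim\lambda_t-1,\qquad 1-\lambda_U\gtrsim1-1/\lambda_t. \tag{14}$$

*Proof.* Let $R$ contain one node of each class. By (4), $K1_{S\cap I_c}\lesssim mf$. So (6) gives $\psi\lesssim K\psi+K1_R+mf$. Iterating, and using (5) for $K^\ell\psi=K^{\ell+1}1_C$, we obtain
$$\psi\lesssim V^{8s\omega^\ell}mf+\sum_{k=1}^\ell K^k1_R .$$
Multiply by $f$ and sum over $I$, using $\langle f,K^k1_R\rangle\lesssim f[R]\lesssim\kappa$. Since $\ell$ is arbitrary, this bounds the first term of (12). The second term follows from (6), or trivially when $I=I_c$. Summing (12) over classes, with $n_I\le|I|$ and $\sum f_j^3\approx\kappa^3$, gives (13).

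Now let $m\ge V^c/\kappa$. Some class $I_0$ has $n_{I_0}f_{I_0}\gtrsim m$, and (12) forces its type to be $x_c+o(1)$. Hence $\phi[C]\approx m$ and $m\lesssim1/f(x_c)$.

Put $y=y(m)$. By (4), $\psi(y_\ell)\gtrsim V^{-O(\omega^{2\ell})}mf(y_\ell)$. At every $y_k$ we have $mf\lesssim1$ and, by (3), $mNf\ge V^c$. So for large $\ell$ we may alternate the first bound of (6) with (4), from $y_\ell$ back to $y_0=y$. The class $I$ of $y$ therefore has $n_I\gtrsim m|I|f_I$.

It follows from (11) that any smooth $g\lesssim f$ with $g(y)\approx f(y)$ satisfies
$$\sum_Ig_IR_I\gtrsim mD(m). \tag{15}$$
Indeed, the class of $y$ contributes this much. By (13) the negative terms total $\lesssim\kappa\sqrt{m\kappa}\le V^{-c/2}m\kappa^2$, which is negligible. Summing (8) with $g=\phi$ now gives $(\lambda_t-1)\phi[C]\gtrsim mD(m)$, the first half of (14).

For the second half we may assume $\lambda_U\ge1/2$. Take $b$ and $\chi$ as in Lemma 1, with $u=1_U$. If $|\bar x_I|\le\bar y-c'$ for a fixed $c'>0$, then $r>0$, and (12) and (3) give
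$$n_I/|I|\lesssim mf_I+\kappa/(|I|f_I)\le V^{-c''}.$$
So Lemma 1 applies at $y$. Also
$$\sum_{j\in U}\chi_j\psi_j=\langle b,K1_C\rangle=\lambda_U\,\chi[C]. \tag{16}$$
Summing (7) with $g=\chi$, and using (15) and $\chi[C]\lesssim m$, gives $1-\lambda_U\gtrsim D(m)$.

On the other hand, testing $K_U$ on $\phi1_U$ gives $\lambda_U\ge\lambda_t(1-2\sum_C\phi_j^2)$. Since $\lambda_U<1$,
$$\sum_{j\in C}\phi_j^2\ge\tfrac12(1-1/\lambda_t). \tag{17}$$
By (13) and (11), the left side is $\lesssim D(m)$. ∎

The second bound in (14) is a quantitative form of the duality principle for inhomogeneous random graphs [15]. We also need it far from the critical point.

**Lemma 4.** *Let $-3\le t\le t_c-c$. Suppose $C$ is good, $|S|=1$, and $n_{I_0}\gtrsim|I_0|$ for a class $I_0$ of type $x_c+o(1)$. Then $1-\lambda_U\gtrsim1$.*

*Proof.* We have $S_t(x_c,x_c)\ge c_1>0$, and $k_t$ is nondecreasing in the types. So $\psi(x)\gtrsim V^{c_1}$ for $x\ge x_c$, and (6) puts all these classes inside $C$. Every class $I$ meeting $U$ therefore has $g_I\lesssim g_{I_0}$ for smooth $g$. Together with (6), this gives $K_U\psi\lesssim\psi$ on $U$.

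Assume $\lambda_U\ge1/2$. Define $b$ and $\chi$ as in Lemma 1 with $u=1_U$, and put $\mu=\chi[C]$. For classes meeting $U$ we have $\chi_I\lesssim\mu/N(x_c)$ and $\chi_In_I\lesssim\mu$. Summing (7) over these classes and using (16), we find
$$(1-\lambda_U)\mu\ge V^{-o(1)}\max_{I\not\subset C}\frac{\chi_In_I^2}{|I|}-V^{-c_2}\mu \tag{18}$$
for some $c_2>0$. In particular $\lambda_U\le2$.

Fix a small $\epsilon>0$ and let $W=\{j\in U:\psi_j\le V^{-\epsilon}\}$. We claim that $\|K_W\|\le V^{-c_3}$ for some $c_3>0$. Otherwise, along a subsequence, two classes meeting $W$ have $S_t(x,y)\ge-o(1)$. Move $(x,y)$ a small fixed fraction of the way to $(x_c,x_c)$. By concavity, $S_t$ becomes bounded below by a positive constant. The new classes are polynomially large, and they have $\psi\le V^{-\epsilon/2}$ because $k_t$ is Lipschitz. By (6) they lie mostly in $U$. Thus $\lambda_U$ is polynomially large, a contradiction.

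Iterate $b=1_{U\setminus W}b+\lambda_U^{-1}1_WK_Ub$ a large fixed number of times, and pair the result with $\psi$. The remainder is negligible, since $\|K_W\|\le V^{-c_3}$ and $\langle b,\psi\rangle\ge V^{-O(1)}$. Using $K_U\psi\lesssim\psi$ on the other terms, we get
$$\mu\lesssim\langle b,\psi\rangle\lesssim\sum_{j\in U\setminus W}b_j\psi_j .$$
Hence some class meeting $U$ has $V^{-\epsilon}\lesssim\psi_I\lesssim1$ and $\chi_I|I|\psi_I\gtrsim\mu$. Then $|I|\psi_I\gtrsim N(x_c)$, so (6) gives $n_I\gtrsim|I|\psi_I$. The maximum in (18) is therefore $\gtrsim V^{-\epsilon}\mu$, and $\epsilon$ was arbitrary. ∎

***Long paths.*** We follow the strategy of [5], which builds the tree in layers around a critical component. Fix $0<\delta<\nu^2/10$ and put
$$t_k=t_*-V^{-\nu+\delta}(1+V^{-\delta})^k .$$
Stop at the first level below $-2$. There are $\lesssim V^\delta$ levels, and $\lambda_{t_0}-1\approx V^\delta\kappa^2$ by (2).

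**Lemma 5.** *For every $T=V^{o(1)}$, the following holds with $Q$-probability at least $1-e^{-T}$. The graph $G_{t_0}$ has a component $C_0$ with $\phi[C_0]\ge V^{\nu/2}$, where $\phi$ is the Perron vector at $t_0$, and $\operatorname{diam}\mathcal B\le V^{\nu+6\delta/\nu}$.*

*Proof.* Apply Lemma 2 with a larger $T$. We may then assume that the clusters of all single nodes at all levels are good. We may assume the same for the clusters at level $t_0$ of all initial segments of a fixed enumeration of $I_c$.

*A heavy component.* Suppose every component of $G_{t_0}$ has mass at most $m_0=V^{\delta/2}/\kappa$. Since $f[I_c]\gtrsim\kappa^{-3}$, some initial segment has a cluster $C$ of mass between $m_0$ and $2m_0$. Summing (7) with $g=\phi$ and using (13), we get
$$V^{3\delta/2}\kappa\approx(\lambda_{t_0}-1)\phi[C]\lesssim\sum_{j\in C}f_j\psi_j+\sum_If_I\sqrt{1+n_I}\lesssim V^\delta\kappa .$$
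This is impossible. So some component $C_0$ has mass above $m_0$, and $\phi[C_0]\ge V^{\nu/2}$ by Lemma 3.

*Paths at level $t_0$.* Put $h=V^{\delta/\nu}/\kappa$. Up to $o(1)$, $\log_VD(V^\beta)$ is the maximum over $x$ of a jointly concave function of $(x,\beta)$, so it is concave in $\beta$. It equals $-\nu$ at $\beta=\nu/2$ and $0$ at $\beta=1/2$. Hence $D(h)\gtrsim V^{2\delta}\kappa^2$, and (14) shows that every component has mass at most $h$. By (13), every component $C$ then satisfies
$$h\sum_{j\in C}\phi_j\psi_j+h^2\sum_j\phi_j^2\psi_j\le V^{4\delta/\nu}. \tag{19}$$

Fix a path with node set $S$. The cluster of $S$ is independent of the links within $S$. Apply (9) with $v=-h\phi$, using
$$1-e^{-z}\ge\max(0,z-z^2),\qquad \sum_{j\in U}\phi_j\psi_j\ge\phi[C]-\sum_{j\in C}\phi_j\psi_j .$$
It shows that this cluster satisfies (19) with probability at most $\exp(V^{4\delta/\nu}-h\phi[S])$.

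Let $M$ and $b$ be as in Lemma 1, with $u=(1+h\phi)^{-1}\ge e^{-h\phi}$. The expected number of $\ell$-link paths of $G_{t_0}$ whose component satisfies (19) is at most
$$V\exp(V^{4\delta/\nu})\,\|M\|^\ell .$$
If $\|M\|\ge1/2$, Lemma 1 applies at $y(h)$. With (11) it gives $\sum_j(1-u_j)b_j^2\gtrsim D(h)$, so
$$\|M\|\le\lambda_{t_0}\sum_ju_jb_j^2\le1-V^{-\nu}.$$
Thus, outside an event of probability $e^{-V^c}$, no path of $G_{t_0}$ is longer than $V^{\nu+5\delta/\nu}$.

*The later layers.* Let $C_k$ be the component of $G_{t_k}$ containing $C_0$, and $U_k$ its complement. We claim that the restriction of $K_{t_k}$ to $U_k$ has norm at most $1-V^{-o(1)}(t_*-t_k)$.

When $t_k=t_c+o(1)$, this follows from (14) and (2). At the first level with $\lambda_{t_k}\ge2$, which is of this kind, (17) gives $\sum_{C_k}\phi_j^2\ge1/4$. Since $\phi\lesssim f$, some class of type $x_c+o(1)$ has $n_I\gtrsim|I|$. This persists at lower levels, so Lemma 4 proves the claim when $t_k\le t_c-c$. At the last level $\psi$ is polynomially large everywhere, so (6) shows that $C_k$ contains every node.

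Since $t_k-t_{k+1}=V^{-\delta}(t_*-t_k)$, the claim and (1) show that $K_{t_{k+1}}$ restricted to $U_k$ has norm at most $1-V^{-\nu}$.

Conditioning on the cluster of a fixed node at level $t_k$ leaves the weights inside its complement unchanged. Whenever the last norm bound holds, the probability that $G_{t_{k+1}}$ has a path of length $V^{\nu+\delta}$ in that complement is at most $Ve^{-V^\delta}$. Take a union bound over nodes and levels.

The backbone path from a node of $C_{k+1}$ towards $C_0$ lies in $G_{t_{k+1}}$. It therefore reaches $C_k$ within $V^{\nu+\delta}+1$ steps. Summing over the levels gives
$$\operatorname{diam}\mathcal B\lesssim V^{\nu+5\delta/\nu}+V^{\nu+2\delta}.\qquad∎$$

**Lemma 6.** *Let $\tilde P$ be a law for the weights which agrees with $Q$ on every path and has relative entropy $\mathrm{KL}(\tilde P\|Q)\lesssim1$. Then $\operatorname{diam}\mathcal B=V^{\nu+o(1)}$ in $\tilde P$-probability.*

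*Proof.* An event of $Q$-probability at most $e^{-T}$ has $\tilde P$-probability at most $(\mathrm{KL}+\log2)/T$. So the conclusions of Lemma 5 hold with high $\tilde P$-probability.

For the lower bound, put $n=\lfloor V^{\nu-2\delta}\rfloor$. Counting paths gives
$$\tilde{\mathbb E}\sum_{i,j}\phi_i\phi_j\,1\{\operatorname{dist}_{G_{t_0}}(i,j)\le n\}\le\sum_{\ell\le n}\lambda_{t_0}^\ell\le2(n+1).$$
But $\phi[C_0]^2\ge V^\nu$. With high probability, then, two nodes of $C_0$ are more than $n$ apart in $G_{t_0}$, and hence also in $\mathcal B$. Finally, $\delta$ is arbitrarily small. ∎

Taking $\tilde P=Q$ proves the theorem for the additive model.

***Restoring the correlations.*** For the other two models we discard the links that cannot matter and show that the remaining ones are close to independent. Entropy comparisons that reveal one node at a time come from [16,17,18].

The concave function
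$$\Gamma(y)=\sqrt r\,y+\sqrt{(1-2r)(1-y^2)}$$
peaks at $y^\circ=\sqrt{r/(1-r)}\le x_c$, while $\sqrt r\,y+\Gamma(y)$ has maximum $t_c$ at $x_c$. Define
$$\tau(x)=\begin{cases}\sqrt r\,x+\Gamma(\max(x,y^\circ)),&x\le x_c,\\ t_c,&x\ge x_c.\end{cases}$$
This function is positive and nondecreasing. For $y\ge x$ it satisfies $1-y^2+k_{\tau(x)}(x,y)\le0$, with equality when $x\le x_c$ and $y=\max(x,y^\circ)$.

Number the nodes by decreasing type. Let $\tau_i$ be $\tau(x_i)-\eta$ rounded down to a multiple of $V^{-6}$, where $\eta\to0$. A link $ij$ with $j<i$ is *kept* if $w_{ij}>\tau_i$, and *discarded* otherwise. By (P1) and (P2),
$$\sum_{j<i}K_{\tau_i}(i,j)\lesssim1. \tag{20}$$

For a node in a class below $I_c$, an *anchor* is a kept link to an earlier node. For a node in a class above $I_c$, it is a link to $I_c$ of weight above $t_c-\eta$. Choose $\eta\to0$ slowly enough that:

- each node outside $I_c$ has at least $\log^2V$ anchors in expectation;
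- each link within $I_c$ exceeds $t_c-\eta$ with probability at least $\log^2V/|I_c|$.

This is possible by the equality case above, since $x_c<1$.

For $j<i$, partition the line into *cells*: the half-line $(-\infty,\tau_i]$, intervals of length $V^{-6}$ up to $5$, and $(5,\infty)$. Each cell $B$ has probability $\pi_B\ge V^{-O(1)}$. Let $Y_{ij}$ be the cell containing $w_{ij}$, and put $Y_i=(Y_{ij})_{j<i}$.

**Lemma 7.** *The true law of $(Y_i)_{i\le V}$ has relative entropy $\lesssim1$ with respect to its law under $Q$.*

*Proof.* Put $\mathcal L=P(Y_i\mid\xi_1,\dots,\xi_{i-1})/Q(Y_i)$. By the chain rule and convexity, it suffices to show that $\mathbb E\log\mathcal L\lesssim1/V$ for each $i$.

Call $Y_i$ *tame* if $Q(Y_i)\ge e^{-T}$. By (P3), (20) and Chernoff's bound, we can choose an integer $T=V^{o(1)}$, at least $\log^2V$, such that $Y_i$ is tame with probability at least $1-V^{-2}$. Since always $\log\mathcal L=O(V\log V)$ from above, the other outcomes contribute $\lesssim1/V$.

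Let $\xi_i'$ be an independent copy of $\xi_i$, with the same hidden variable and its own tie-breakers. Let $Y_i'$ be its record. Define
$$1+\Delta_j=\sum_B\pi_B^{-1}P(Y_{ij}=Y'_{ij}=B\mid\xi_i,\xi_i'),\qquad \Delta=\sum_{j<i}\Delta_j .$$
Then $\mathbb E\Delta=0$ and $\Delta\ge-V$. Given $\xi_i$ and $\xi_i'$, different $j$ are independent, so
$$\mathbb E[\mathcal L;\text{tame}]=\mathbb E\frac{1\{Y_i=Y_i'\text{ is tame}\}}{Q(Y_i)}\le\mathbb E\min(e^T,e^\Delta). \tag{21}$$

We use the classical addition formula on slices of the cube [19] and on spheres [20], in the following form. Let $z$ and $\hat z$ be the standardized versions of $\xi_i\cdot\xi_j$ and $\xi_i\cdot\xi_i'$. Let $H_k$ and $\hat H_k$ be their orthonormal polynomials. Then
$$H_k(z)=d_k^{-1/2}\sum_{l=1}^{d_k}e_l(\xi_i)\,\tilde e_l(\xi_j),$$
where $(e_l)$ and $(\tilde e_l)$ are corresponding orthonormal bases of the harmonics of degree $k$. The same formula holds for $\hat H_k$ with $(e_l)$ in both factors. On a slice $k\le L/2$ and $d_k=\binom Lk-\binom L{k-1}$. On a sphere $d_k$ is increasing and at least $\binom Lk$. In both cases $d_k\ge\frac12(L/k)^k$ for $k\le T$, and $d_k\ge V^{T/2}$ for $k>T$.

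Put $c_k(B)=\mathbb E[1_B(w_{ij})H_k(z)]$. Expanding and averaging over $\xi_j$ gives
$$\Delta_j=\sum_B\pi_B^{-1}\sum_{k\ge1}c_k(B)^2\,d_k^{-1/2}\,\hat H_k(\hat z). \tag{22}$$

For $1\le k\le T$, take $k+1$ subintervals of $[0,1]$ with lengths and gaps $1/(2k+2)$. By the local limit estimate, each has probability at least $c/k$ under the law of $z$. Each therefore contains a point where $|H_k|=O(\sqrt k)$. Lagrange interpolation gives
$$|H_k(z)|\le\big(O(k)(1+|z|)\big)^k,$$
and the same holds for $\hat H_k$.

We have $P(|z|>\log V)\le e^{-c\log^2V}$. Apply Cauchy–Schwarz on this event and the polynomial bound off it, either to $B$ or to its complement. The result is
$$|c_k(B)|\le\big(O(T\log V)\big)^k\min(\pi_B,1-\pi_B).$$
Furthermore,
$$\sum_B\frac{\min(\pi_B,1-\pi_B)^2}{\pi_B}\le2P(w_{ij}>\tau_i).$$
By (20), when $|\hat z|\le T$ the terms of (22) with $k\le T$ contribute $\lesssim L^{-1/2}$ to $|\Delta|$. The terms with $k>T$ have total $L^2$ norm at most $V^{O(1)-T/4}$, because $\sum_kc_k(B)^2\le\pi_B$.

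Since $P(|\hat z|>T)\le2e^{-cT^2}$, we conclude that $|\Delta|\lesssim L^{-1/2}$ outside an event of probability $e^{-2T}$. Using $e^\Delta\le1+\Delta+\Delta^2$ there, (21) is at most
$$1+V^{o(1)}/L+(V+e^T)e^{-2T}.$$
The inequality $\log\mathcal L\le\mathcal L-1$ finishes the proof. ∎

*Proof of the theorem.* Redraw each weight independently from its marginal law conditioned on its cell. Call the result $\tilde w$, and its backbone $\tilde{\mathcal B}$. By (P3) and Lemma 7, the law of $\tilde w$ satisfies the hypotheses of Lemma 6. So $\operatorname{diam}\tilde{\mathcal B}=V^{\nu+o(1)}$ in probability.

To compare the two trees, choose $T=V^{o(1)}$ with $T\ge(1+\mathrm{KL})\log^2V$. The following three events have high probability.

1. No weight exceeds $5$, and no two kept weights share a cell. This follows from (P2), (P3) and a union bound. The kept links then have the same order under $w$ and $\tilde w$.
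2. Every node outside $I_c$ has an anchor. This follows from (P3) and a union bound.
3. The kept links within $I_c$ of weight above $t_c-\eta$, rounded down to the grid, form at most $T$ components. Under $Q$, failure requires an empty cut whose smaller side has $n\ge T/2$ nodes. This has probability at most $\sum_{n\ge T/2}V^ne^{-n\log^2V/2}\le e^{-T}$, and Lemma 7 transfers the conclusion to the true law.

Join the components in the third event by at most $T$ artificial links of infinite weight. Let $ij$ be a discarded link, with $j<i$. Following anchors, both of its ends reach $I_c$ through kept links heavier than $\tau_i$. Within $I_c$ they are joined by kept or artificial links that are also heavier than $\tau_i$.

The backbone of the augmented network therefore uses no discarded link, and it is the same for $w$ and $\tilde w$. Its non-artificial links belong to both $\mathcal B$ and $\tilde{\mathcal B}$. The two trees thus share a spanning forest with at most $T+1$ components. Hence
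$$1+\operatorname{diam}\mathcal B\le(T+1)(1+\operatorname{diam}\tilde{\mathcal B}),$$
and the same holds with the trees exchanged. The theorem follows. ∎

The theorem determines the exponent of the diameter. It leaves open the subpolynomial factor, the distance between two typical nodes, and the diluted regimes $\theta\ge1/2$ of [2].

---

[1] L. A. Braunstein, S. V. Buldyrev, R. Cohen, S. Havlin and H. E. Stanley, Phys. Rev. Lett. **91**, 168701 (2003).

[2] E. Agliari and A. Barra, arXiv:1009.1343.

[3] A. Barra and E. Agliari, arXiv:1012.1272.

[4] E. Agliari, C. Cioli and E. Guadagnini, arXiv:1109.0839.

[5] L. Addario-Berry, N. Broutin and B. Reed, Random Struct. Alg. **35**, 323 (2009).

[6] L. Addario-Berry, N. Broutin, C. Goldschmidt and G. Miermont, Ann. Probab. **45**, 3075 (2017).

[7] O. Safsafi, arXiv:2012.01664.

[8] S. Bhamidi and S. Sen, arXiv:2009.10696.

[9] J. Baslingker, S. Bhamidi, N. Broutin, S. Sen and X. Wang, arXiv:2303.10082.

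[10] Z. Wu et al., arXiv:physics/0609241.

[11] G. T. Cantwell et al., arXiv:1902.08278.

[12] M. Radovanović, A. Nanopoulos and M. Ivanović, J. Mach. Learn. Res. **11**, 2487 (2010).

[13] D. Aldous, Ann. Probab. **25**, 812 (1997).

[14] T. Sellke, J. Appl. Probab. **20**, 390 (1983).

[15] B. Bollobás, S. Janson and O. Riordan, Random Struct. Alg. **31**, 3 (2007).

[16] S. Bubeck and S. Ganguly, Int. Math. Res. Not. **2018**, 588.

[17] M. Brennan, G. Bresler and D. Nagaraj, Probab. Theory Relat. Fields **178**, 1215 (2020).

[18] S. Liu, S. Mohanty, T. Schramm and E. Yang, *Testing thresholds for high-dimensional sparse random geometric graphs*, STOC 2022.

[19] C. F. Dunkl, SIAM J. Math. Anal. **9**, 627 (1978).

[20] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls* (Springer, 2013), Ch. 1.
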